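# Sharp Penalty Threshold For Detecting Block Structure In Spatial Weight Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to a constant factor, the smallest LASSO penalty that guarantees zero-block consistency in a spatial lag/error model without exogenous variables. With $N$ units, $T$ periods, blocks of size at most $n$, and $\lambda_T=\{\log(T\vee N)/T\}^{1/2}$, Lam and Souza (2016) require a penalty of larger order than $n^{3/2}\lambda_T$. Under weaker assumptions, which allow $N\gg T$, we show that the correct order is
$$\lambda_T+\min\{n/T,\;T^{-1/3}\}.$$
A vanishing penalty therefore works for blocks of any size. More generally, if the lead-lag dependence between blocks has strength $\kappa\in[0,1]$ and the innovations are sub-Gaussian, the order is $\lambda_T+\min\{\kappa n/T,(\kappa/T)^{1/3}\}$. The matching lower bound comes from Gaussian moving averages for which every penalty below a constant multiple of this level links different blocks. We also give a condition for exact recovery of the blocks, and treat overlapping blocks.

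*Key words and phrases.* Spatial weight matrix; LASSO penalization; zero-block consistency; sharp threshold; Hanson–Wright inequality.

## 1 Introduction

The weight matrix of a spatial lag/error model records which units interact. It is seldom known, and the first question about it is often whether the units fall into groups that do not interact with each other. Such groups can be large, as with the parties in a legislature or the sectors of a market, and there may be no covariates to help in finding them.

Several methods estimate the weight matrix when covariates or instruments are available; see Lam and Souza (2020), de Paula et al. (2025) and Juodis et al. (2026). For the model without them, Lam and Souza (2016) proposed a LASSO estimator and called it *zero-block consistent* if it sets all the off-diagonal blocks to zero. Their Theorem 3 proves this property for linear-process noise when $N/T\to d<1$ and the penalty $\gamma$ satisfies $n^{3/2}\lambda_T=o(\gamma)$. For a vanishing penalty, this confines the block size to $n=o\{(T/\log T)^{1/3}\}$.

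Row by row, their estimator is the neighborhood selection of Meinshausen and Bühlmann (2006). Theorem 3 of that paper shows, for independent Gaussian observations, that a penalty of order $\lambda_T$ does not join different connected components. The argument does not depend on the size of the components, but it needs them to be independent. In the spatial model the blocks are only uncorrelated at equal times, and one block may lead another. LASSO theory for time series, such as Basu and Michailidis (2015) and Adamek et al. (2023), allows this dependence but assumes exact or approximate sparsity, which can fail inside a large block. Lecué and Shang (2026) obtain sharp estimation rates without sparsity, for independent Gaussian observations with diagonal design covariance. To our knowledge, the penalty needed to separate large, dependent blocks has not been determined.

We show that it is of order
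$$\gamma^*_T(n,\kappa)=\lambda_T+\min\Big\{\frac{\kappa n}{T},\Big(\frac{\kappa}{T}\Big)^{1/3}\Big\},\tag{1.1}$$
where $\kappa$ measures dependence between blocks. The value $\kappa=1$ covers every model considered by Theorem 3 of Lam and Souza (2016). Thus a penalty of order $\lambda_T$ suffices for blocks of size up to $\{T\log(T\vee N)\}^{1/2}$, and one of order $\lambda_T+T^{-1/3}$ suffices for all blocks. The value $\kappa=0$ gives back the order found by Meinshausen and Bühlmann (2006). Our lower bound shows that their conclusion does not extend to uncorrelated blocks, and that (1.1) cannot be improved even by a logarithm.

Section 2 gives the model and the estimator. Section 3 states the upper bound, the exact recovery result and the lower bound. Section 4 deals with overlapping blocks, and section 5 with the choice of penalty. Section 6 concludes, and section 7 contains the proofs.

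## 2 The Model and the LASSO Estimator

We observe
$$\mathbf y_t=\mathbf W^*\mathbf y_t+\boldsymbol\epsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$
where $\mathbf y_t\in\mathbb R^N$ and $\mathbf W^*=(w^*_{ij})$ has zero diagonal. The units are partitioned into unknown blocks $I_1,\dots,I_G$, each of size at most $n$. For $\gamma>0$, the LASSO estimator is any
$$\widetilde{\mathbf W}_\gamma=(\widetilde w_{ij})\in\mathop{\arg\min}_{\mathbf W:\,w_{ii}=0}\ \frac1{2T}\sum_{t=1}^T\|\mathbf y_t-\mathbf W\mathbf y_t\|^2+\gamma\sum_{i,j}|w_{ij}|.\tag{2.2}$$
It is zero-block consistent if $\widetilde w_{ij}=0$ whenever $i$ and $j$ lie in different blocks.

Lam and Souza (2016) add the constraints $\sum_jw_{ij}<1$, although their proof uses the optimality conditions of (2.2). These constraints define an open set and the objective is convex, so any solution of their problem solves (2.2). Our statements concern all solutions of (2.2), and hence apply to theirs.

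## 3 Zero-Block Consistency and Its Threshold

We first fix the notations and assumptions, and then state the results.

### 3.1 Main assumptions and notations

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the spectral, Frobenius, maximum row sum and maximum column sum norms. Put $p=T\vee N$, $L=\log p$ and $\lambda_T=(L/T)^{1/2}$.

**(i)** We have $w^*_{ij}=0$ for $i,j$ in different blocks. Also $\|\mathbf W^*\|_\infty\le\rho<1$ and $\|\mathbf W^*\|_1\le\rho_c$ for constants $\rho,\rho_c$.

**(ii)** We have $\mathrm{cov}(\epsilon_{ti},\epsilon_{tj})=0$ for $i,j$ in different blocks.

**(iii)** The noise is $\boldsymbol\epsilon_t=\sum_{l\ge0}\boldsymbol\Phi_l\boldsymbol\eta_{t-l}$, with $\boldsymbol\Phi_0=\mathbf I_N$ and $\sum_l\|\boldsymbol\Phi_l\|\le K$ for a constant $K$. The $\eta_{tj}$ are i.i.d. with mean 0 and variance 1.

**(iv)** For all $v>0$, $P(|\eta_{tj}|>v)\le D_1\exp(-D_2v^q)$. Either $q=2$ and $L=o(T)$, or $0<q\le1$ and $L=o(T^{q/15})$. We put $\ell_T=1$ in the first case and $\ell_T=L^{4/q}$ in the second.

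Unit variance is a choice of scale, and a tail exponent can always be lowered. Hence (i)–(iv) follow from the assumptions of Lam and Souza (2016). We have dropped their condition $N/T\to d<1$, their smallness condition on $\sum_{l\ge1}\|\boldsymbol\Phi_l\|$, and their assumption (vi) on the decay and row sparsity of the $\boldsymbol\Phi_l$.

Let $\mathcal L$ be the space of scalar series $x_t=\sum_{l\in\mathbb Z}\mathbf a_l^{\mathrm T}\boldsymbol\eta_{t-l}$, with square-summable coefficients, for which
$$\|x\|_*=\mathop{\mathrm{ess\,sup}}_\omega\Big\|\sum_l\mathbf a_le^{\mathrm il\omega}\Big\|<\infty .$$
Thus $\|x\|_*^2$ is $2\pi$ times the supremum of the spectral density. Write $y_j$, $\epsilon_j$ and $\eta_j$ for the series of unit $j$, and $\mathcal H=\mathrm{span}(y_1,\dots,y_N)\subset\mathcal L$. Define
$$\langle x,x'\rangle_P=E(x_tx'_t),\qquad\langle x,x'\rangle_T=\frac1T\sum_{t=1}^Tx_tx_t',\qquad D(x,x')=\langle x,x'\rangle_T-\langle x,x'\rangle_P,$$
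with corresponding (semi)norms $\|\cdot\|_P$ and $\|\cdot\|_T$. For a combination of the $y_j$ with estimated coefficients, these forms are evaluated by bilinearity, with the coefficients held fixed.

The last assumption defines $\kappa$.

**(v)** For every block $I_g$ and every $j\notin I_g$, we can write $y_j=z+z'$ with $z,z'\in\mathcal L$, where $\|z\|_*\le\kappa\|y_j\|_*$ and the series $z'$ is independent of the family $(y_k)_{k\in I_g}$. When $q\le1$ we always take $\kappa=1$ and $z'=0$.

Assumption (v) is no restriction, since it always holds with $\kappa=1$. For $q=2$ it holds with $\kappa=0$ when the blocks are independent. For Gaussian data, $\kappa$ can be taken as the largest multiple coherence between a block and a unit outside it.

Constants $C,c,C_0,C_1,\dots$ are positive and depend only on $\rho,\rho_c,K,q,D_1,D_2$, unless stated otherwise. Unnumbered constants may change from line to line.

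Problem (2.2) separates by rows. For a unit $i$ and a set $A\ni i$, let $\widehat{\mathbf b}$ be any minimizer of
$$\frac12\Big\|y_i-\sum_{k\in A\setminus\{i\}}b_ky_k\Big\|_T^2+\gamma\|\mathbf b\|_1,\tag{3.1}$$
and let $r_\gamma=y_i-\sum_k\widehat b_ky_k$ be its residual. Let $r^\circ_\gamma$ be the residual of the population problem, in which $\|\cdot\|_P$ replaces $\|\cdot\|_T$. Finally, put
$$s_\gamma=\min(n,\gamma^{-2}).$$

### 3.2 Main results

The first theorem bounds the error made when a sample covariance with the LASSO residual is replaced by the population covariance. It needs no sparsity.

**Theorem 1.** *Assume the two norm bounds in (i), together with (iii) and (iv). Fix $x\in\mathcal L$, a unit $i$, and a set $A\ni i$ with $|A|\le n$. Let $\gamma_0\ge0$ be such that*
$$|\langle y_j,r^\circ_\gamma\rangle_P|\le\gamma\quad\text{for all }j\notin A\text{ and all positive }\gamma\ge\gamma_0.\tag{3.2}$$
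*There are constants $C_1,C_2$ such that, for large $T$, the following holds with probability at least $1-p^{-6}$. For all $\gamma$ satisfying*
$$\gamma\ge\max(\gamma_0,C_1\lambda_T),\qquad s_\gamma\le\frac{T}{C_1\ell_TL},\tag{3.3}$$
*and for every minimizer of (3.1),*
$$|D(x,r_\gamma)|\le C_2\|x\|_*\Big(\lambda_T+\frac{s_\gamma}T\Big),\qquad\|r_\gamma\|_T\ge\frac1{C_2},\qquad\|r_\gamma\|_P\le C_2 .$$

If $A$ is the block of $i$, then (3.2) holds with $\gamma_0=0$, because (i) and (ii) make $\boldsymbol\Sigma=\mathrm{var}(\mathbf y_t)$ block diagonal.

**Remark 1.** The number $s_\gamma$ acts as the dimension of the regression, and it enters without a logarithm. The usual bound on the number of active variables, as in Bickel et al. (2009), involves the largest eigenvalue of the design. Under (i) the largest eigenvalue of $\boldsymbol\Sigma$ can diverge, so we obtain the count from equation (2.1) instead.

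We now state the main result. Let $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ have rows $\boldsymbol\Omega_j$, and put $\bar\gamma=\gamma+s_\gamma/T$.

**Theorem 2.** *Assume (i)–(v). There is a constant $C_0$ such that, for large $T$, the following hold with probability at least $1-p^{-3}$, simultaneously for all $\gamma\ge C_0\gamma_T^*(n,\kappa)$ and all solutions of (2.2).*

*(a) $\widetilde{\mathbf W}_\gamma$ is zero-block consistent.*

*(b) If $i\ne j$ and $|\Omega_{ij}|>C_0\bar\gamma\|\boldsymbol\Omega_j\|_1$, then $\widetilde w_{ij}$ is non-zero and has the sign of $-\Omega_{ij}$.*

*(c) If $\max_{j\neq i}|\Sigma_{ij}|\ge2\gamma$, then row $i$ of $\widetilde{\mathbf W}_\gamma$ is non-zero.*

There is no restriction on $n$. The table compares the orders of the penalty in the setting of Lam and Souza (2016), taking $\kappa=1$.

| Block size | Lam and Souza (2016) | Theorem 2 |
|---|---|---|
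| $n\ll(T/L)^{1/3}$ | $\gamma\gg n^{3/2}\lambda_T$ | $\lambda_T$ |
| $(T/L)^{1/3}\lesssim n\le(TL)^{1/2}$ | no vanishing $\gamma$ | $\lambda_T$ |
| $(TL)^{1/2}\le n\le T^{2/3}$ | no vanishing $\gamma$ | $n/T$ |
| $n\ge T^{2/3}$ | no vanishing $\gamma$ | $T^{-1/3}$ |

**Remark 2.** Theorem 3 of Lam and Souza (2016) also asserts that the estimate is non-zero when $\gamma\to0$. This needs a lower bound on the signal, which (b) and (c) supply. For example, let $\boldsymbol\epsilon_t$ be i.i.d. $N(\mathbf 0,\mathbf I_N)$ and let $\mathbf W^*$ have a single non-zero entry $1/T$. The largest off-diagonal sample covariance is then $O_P(\lambda_T)$, so the estimate is zero with probability tending to one if $\lambda_T=o(\gamma)$.

Parts (a) and (b) together give the partition itself.

**Corollary 3.** *Assume (i)–(v), and let $\gamma\ge C_0\gamma^*_T(n,\kappa)$. Suppose each block is connected by the pairs $\{i,j\}$ that satisfy*
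$$|\Omega_{ij}|>C_0\bar\gamma\min(\|\boldsymbol\Omega_i\|_1,\|\boldsymbol\Omega_j\|_1).$$
*Join $i$ and $j$ when $\widetilde w_{ij}\ne0$ or $\widetilde w_{ji}\ne0$. For large $T$, with probability at least $1-p^{-3}$, the connected components of this graph are exactly $I_1,\dots,I_G$.*

*Proof of Corollary 3.* By Theorem 2(a), no edge joins two blocks. By Theorem 2(b), applied to $(i,j)$ or to $(j,i)$, every pair in the hypothesis is an edge. □

If $\mathrm{var}(\boldsymbol\epsilon_t)$ is diagonal, then $\|\boldsymbol\Omega_j\|_1\le(1+\rho)(1+\rho_c)$. It is then enough that $|\Omega_{ij}|\ge C\bar\gamma$ along a spanning tree of each block. Note also that $\bar\gamma\le2\gamma$ when $\gamma\ge\gamma_T^*(n,1)$.

The next theorem shows that the threshold in Theorem 2 has the right order for every $n$ and $\kappa$.

**Theorem 4.** *Fix $\delta,\rho,a\in(0,1)$. There is $c_0=c_0(\delta,\rho,a)>0$ with the following property. Let $T\to\infty$, with $N\ge T^\delta$ and $L=o(T)$, and let $2\le n<N$ and $\kappa\in[0,1]$ depend arbitrarily on $T$. Then there are Gaussian models satisfying (i)–(v), with $\rho_c=\rho$ and $K=1+3a$, for which*
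$$P\big(\text{for some }0<\gamma\le c_0\gamma^*_T(n,\kappa),\text{ some solution of (2.2) is zero-block consistent}\big)\to0 .$$
*In these models $\mathbf W^*\ne\mathbf 0$, $\boldsymbol\Phi_l=\mathbf 0$ for $l>2$, and each row of each $\boldsymbol\Phi_l$ has at most two non-zero entries.*

If $N/T\to d<1$ and $3a<(1-\sqrt d)/(1+\sqrt d)$, these models satisfy all of assumptions (i)–(vi) of Lam and Souza (2016). So $\gamma^*_T(n,1)$ is the sharp order within their class as well.

**Remark 3.** Regressing on $m$ autocorrelated series mixes neighboring time points in the residual. The residual then acquires a sample covariance of order $\kappa m/T$ with a lagging unit in another block. This is the mechanism behind the least squares bias found by Mikusheva and Sølvsten (2023). The LASSO can keep about $m=s_\gamma$ regressors, and solving $\gamma=\kappa s_\gamma/T$ gives the second term of (1.1). This term is a property of the estimator (2.2) and is not an information bound. Thresholding sample covariances at $C\lambda_T$, for instance, links no two blocks with high probability.

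## 4 Relaxation for Overlapping Blocks

Now let $I_1,\dots,I_G$ be disjoint groups, and let $I'$ be the set of remaining units, which may be shared between groups. Put $A_g=I_g\cup I'$ and $n=\max_g|A_g|$. We replace (i) by the following.

**(i)′** The two norm bounds in (i) hold, and $w^*_{ij}=0$ whenever $i$ and $j$ lie in different groups.

In place of (ii), we measure how much outside noise enters each $A_g$ by
$$\tau=\max_g\max_{j\notin A_g}\sup\big\{|\langle\epsilon_j,u\rangle_P|:\ u\in\mathrm{span}(y_k:k\in A_g),\ \|u\|_P\le1\big\}.$$

**Theorem 5.** *Assume (i)′, (iii) and (iv). There is a constant $C_0'$ such that, for large $T$, the following holds with probability at least $1-p^{-3}$. For all $\gamma\ge C_0'\{\gamma_T^*(n,1)+\tau\}$, every solution of (2.2) has $\widetilde w_{ij}=0$ whenever $i$ and $j$ lie in different groups.*

Suppose the noise is contemporaneously uncorrelated across $I_1,\dots,I_G,I'$, and $w^*_{kj}=0$ for $k\in I'$, $j\notin I'$. Then $\tau=0$. Shared units may therefore influence several groups with weights of constant order, whereas Theorem 4 of Lam and Souza (2016) requires their total effect on a group member to be $O(\lambda_T)$.

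Influence in the other direction does have to be restricted. Take i.i.d. $N(\mathbf 0,\mathbf I_N)$ noise, $I'=\{3\}$, singleton groups, and $w^*_{31}=w^*_{32}=0.4$ as the only non-zero weights. Then $\Omega_{12}=0.16$. Theorem 2(b), applied with the block $\{1,2,3\}$, gives $P(\widetilde w_{12}\ne0)\to1$ whenever $\gamma\to0$ and $\lambda_T=o(\gamma)$. This example meets the conditions of their Theorem 4 as stated in the manuscript version, which is why we use $\tau$ instead of those conditions.

## 5 Practical Implementation

The estimator is unchanged, and its whole path can be computed by the LARS algorithm of Efron et al. (2004). When $N$ grows polynomially in $T$, the choice $\gamma=T^{-1/3}\log T$ is zero-block consistent with probability tending to one, and needs no knowledge of $n$ or $\kappa$. The same is true of the choice $\gamma=0.5/\sqrt L$ of Lam and Souza (2016), now for blocks of any size. The asymptotically smaller penalty allows weaker links in Corollary 3.

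Theorems 2 and 4 are uniform in $\gamma$, so they also cover penalties chosen from the data. Any rule, including cross-validation, is zero-block consistent with high probability once it is bounded below by $C_0\gamma_T^*$. In the models of Theorem 4, no rule can succeed with a value below $c_0\gamma_T^*$, except with vanishing probability. These are statements about orders, and we have not optimized the constants.

## 6 Conclusion

The penalty that the LASSO needs in order to separate the blocks of a spatial weight matrix is of order (1.1). Block size matters only through dependence between blocks, and its cost never exceeds the order $T^{-1/3}$. The upper bound holds along the solution path, for panels much wider than they are long, and for sub-Weibull innovations. It gives the exact partition under a connectivity condition, and it extends to groups that share influential units.

## 7 Appendix

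Throughout, $T$ is large and $\lambda=\lambda_T$. By (iv), $\ell_T\lambda\to0$ and $\ell_TL=o(T)$. When $q\le1$, we also have $\ell_TL\le L^{5/q}=o(T^{1/3})$.

**Elementary facts.** Each $x\in\mathcal H$ has the form $x_t=\mathbf a^{\mathrm T}\boldsymbol\epsilon_t$. By (iii) and $\|(\mathbf I-\mathbf W^*)^{-1}\|_\infty\le(1-\rho)^{-1}$,
$$\|\mathbf a\|\le\|x\|_P\le\|x\|_*\le K\|\mathbf a\|,\qquad\|y_j\|_*\le B:=\frac K{1-\rho}.\tag{7.1}$$
In particular $\|x\|_*\le K\|x\|_P$ on $\mathcal H$. When $x$ is written in terms of the $y_k$, the coefficient of $y_i$ is $a_i-\sum_kw^*_{ki}a_k$. Since $\sum_kw_{ki}^{*2}\le\rho\rho_c$, the Cauchy–Schwarz inequality gives
$$\Big\|y_i-\sum_{k\ne i}b_ky_k\Big\|_P\ge(1+\rho\rho_c)^{-1/2}\quad\text{for all }\mathbf b.\tag{7.2}$$

The KKT conditions for (3.1) are $\langle y_k,r_\gamma\rangle_T=\gamma\widehat g_k$ for $k\in A\setminus\{i\}$, where $\widehat{\mathbf g}$ is a subgradient of $\|\cdot\|_1$ at $\widehat{\mathbf b}$. All minimizers of a LASSO problem have the same sample residual. This gives the usual criterion, as in Meinshausen and Bühlmann (2006).

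**(W)** If $|\langle y_j,r_\gamma\rangle_T|<\gamma$ for all $j\notin A$, then row $i$ of every solution of (2.2) vanishes outside $A$ and minimizes (3.1). Conversely, if row $i$ of some solution vanishes outside $A$, then $|\langle y_j,r_\gamma\rangle_T|\le\gamma$ for all $j\notin A$.

**Concentration.** We use Proposition 1.1 of Götze et al. (2021). Let $\alpha\in(0,1]\cup\{2\}$, and let $\boldsymbol\zeta$ have independent centered coordinates with $E\exp(|\zeta_k/M|^\alpha)\le2$. Then for a symmetric matrix $\mathbf Q$ and $v>0$,
$$P\big(|\boldsymbol\zeta^{\mathrm T}\mathbf Q\boldsymbol\zeta-E\boldsymbol\zeta^{\mathrm T}\mathbf Q\boldsymbol\zeta|>v\big)\le2\exp\Big[-c_\alpha\min\Big\{\frac{v^2}{M^4\|\mathbf Q\|_F^2},\Big(\frac v{M^2\|\mathbf Q\|}\Big)^{\alpha/2}\Big\}\Big].\tag{7.3}$$
Symmetrizing extends this to any square $\mathbf Q$. Take $\mathbf Q=\mathbf F^{\mathrm T}\mathbf F$, use $\|\mathbf Q\|_F\le\|\mathbf F\|_F\|\mathbf F\|$, and integrate the tail. For $r\ge2$ this gives
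$$(E\|\mathbf F\boldsymbol\zeta\|^r)^{1/r}\le C_\alpha M\big(\|\mathbf F\|_F+r^{1/\alpha}\|\mathbf F\|\big).\tag{7.4}$$

We also use two standard nets (Vershynin, 2018, Chapter 4). On the unit sphere of an $m$-dimensional Euclidean space, the supremum of the absolute value of a linear form is at most twice its maximum over a fixed set of at most $5^m$ points. The same holds for a quadratic form with $9^m$ points.

**Lemma 1.** *Under the assumptions of Theorem 1, each of the following holds with probability at least $1-p^{-10}$.*

*(a) For fixed $x,x'\in\mathcal L$: $\ |D(x,x')|\le C\lambda\|x\|_*\|x'\|_*$.*

*(b) For fixed $x\in\mathcal L$ and a fixed subspace $U\subset\mathcal H$ of dimension $m\le T$:*
$$|D(x,u)|\le C(m/T+\lambda)^{1/2}\|x\|_*\|u\|_P\quad\text{for all }u\in U.$$

*(c) For a constant $c_1$: $\ \|u\|_T\ge\|u\|_P/2$ for every linear combination $u$ of at most $c_1T/(\ell_TL)$ of the series $y_j$.*

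*Proof of Lemma 1.* Stack all innovations in $\boldsymbol\eta$, and write $(x_1,\dots,x_T)^{\mathrm T}=\mathbf R_x\boldsymbol\eta$. The spectral representation gives $\mathrm{var}(\sum_tv_tx_t)\le\|x\|_*^2\|\mathbf v\|^2$, so $\|\mathbf R_x\|\le\|x\|_*$. Hence $\langle x,x'\rangle_T$ is a quadratic form in $\boldsymbol\eta$ whose matrix $\mathbf Q=\mathbf R_x^{\mathrm T}\mathbf R_{x'}/T$ has rank at most $T$, with
$$\|\mathbf Q\|\le T^{-1}\|x\|_*\|x'\|_*,\qquad\|\mathbf Q\|_F\le T^{-1/2}\|x\|_*\|x'\|_*.\tag{7.5}$$
We may apply (7.3) and (7.4) as if $\boldsymbol\eta$ were finite. Indeed, keeping finitely many coordinates does not increase these norms, and the resulting bounds pass to the limit by Fatou's lemma. In (a) and (b), normalize so that $\|x\|_*=\|x'\|_*=1$.

(a) Apply (7.3) with $v=C\lambda$. Here $T\lambda^2=L$, and $(T\lambda)^{q/2}\ge L$ by (iv).

(b) If $q=2$, apply (7.3) with $v=C\{(m+L)/T\}^{1/2}$ on a net of $5^m$ points, and note that $L/T\le\lambda$.

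Let $q\le1$ and $r=10L$. Take a $\langle\cdot,\cdot\rangle_P$-orthonormal basis $u_1,\dots,u_m$ of $U$, and put $\mathbf Q^{(k)}=\mathbf R_{u_k}^{\mathrm T}\mathbf R_x/T$ and $\mathbf q_{ab}=(Q^{(k)}_{ab})_{k\le m}$. We must bound the Euclidean norm of
$$(D(x,u_k))_{k\le m}=\sum_a\mathbf q_{aa}(\eta_a^2-1)+\sum_{a\ne b}\mathbf q_{ab}\eta_a\eta_b ,$$
where $a,b$ run over the coordinates of $\boldsymbol\eta$.

By (7.5), the matrix with columns $\mathbf q_{aa}$ has Frobenius norm at most $K(m/T)^{1/2}$. Its spectral norm is at most $\sup_{\|\mathbf v\|=1}\|\sum_kv_k\mathbf Q^{(k)}\|_F\le KT^{-1/2}$. By (7.4) with $\alpha=q/2$, the first sum has $L^r$ norm at most $C(\sqrt m+r^{2/q})/\sqrt T$.

For the second sum we use decoupling (Vershynin, 2018, section 6.1). The sum is four times the average of $\sum_{a\in J,b\notin J}\mathbf q_{ab}\eta_a\eta_b$ over all index sets $J$. Let $\boldsymbol\eta'$ be an independent copy of $\boldsymbol\eta$. For fixed $J$, the last sum has the law of the conditional expectation of
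$$\mathbf Z=\sum_{a,b}\mathbf q_{ab}\eta_a\eta'_b$$
given $(\eta_a)_{a\in J}$ and $(\eta_b')_{b\notin J}$. By Jensen's inequality, the $L^r$ norm of the second sum is at most four times that of $\mathbf Z$.

Given $\boldsymbol\eta'$, we have $\mathbf Z=\mathbf F\boldsymbol\eta$, where $\mathbf F$ has $m$ rows and $\|\mathbf F\|\le K\|\mathbf R_x\boldsymbol\eta'\|/T$. Applying (7.4) to $\boldsymbol\eta$ and then to $\boldsymbol\eta'$ bounds the $L^r$ norm of $\mathbf Z$ by
$$C(\sqrt m+r^{1/q})(\sqrt T+r^{1/q})/T\le C(\sqrt m+r^{1/q})/\sqrt T.$$
Markov's inequality now gives the bound $C\{(m+\ell_T)/T\}^{1/2}$ with probability at least $1-e^{-r}$. Since $\ell_T/T\le\lambda$, this proves (b).

(c) If $q=2$, then (7.3) and a net give, for a subspace $U\subset\mathcal H$ of dimension $m$ and $0<v\le1$,
$$P\Big(\sup_{u\in U,\,\|u\|_P=1}|D(u,u)|>v\Big)\le2\cdot9^m\exp(-cTv^2).\tag{7.6}$$
Take $v=1/4$ and $m=\lfloor c_1T/(\ell_TL)\rfloor$, and sum over the at most $p^m$ choices of series. Since $(9p)^m\le\exp(2c_1T/\ell_T)$ and $L=o(T/\ell_T)$, the claim follows for small $c_1$.

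If $q\le1$, let $\eta^{(1)}$ be the centered version of $\eta1\{|\eta|\le M\}$ and put $\eta^{(2)}=\eta-\eta^{(1)}$. Choose $M=CL^{1/q}$ so that $\mathrm{var}(\eta^{(2)})\le p^{-13}$. Split each $u\in\mathcal H$ accordingly as $u^{(1)}+u^{(2)}$.

For the bounded innovations, (7.3) with $\alpha=2$ gives (7.6) with $T/\ell_T$ in place of $T$. Also $\mathrm{var}(\eta^{(1)})\ge13/16$. The same union bound therefore gives $\|u^{(1)}\|_T^2\ge\frac9{16}\|u\|_P^2$ for all the combinations in (c), with probability at least $1-p^{-11}$.

By (7.1), $\|u^{(2)}\|_T^2\le\|u\|_P^2\sum_k\|\epsilon_k^{(2)}\|_T^2$ for all $u\in\mathcal H$. The last sum has mean at most $K^2p^{-12}$, so it is at most $1/16$ with probability at least $1-p^{-11}$. The triangle inequality finishes the proof. □

**Proof of Theorem 1.** We compare the LASSO with its population version, as does van de Geer (2018). The projection in Step 2 is related to a device of Dalalyan et al. (2017). Step 3 uses Maurey's sampling argument in the manner of Oliveira (2016). Unnumbered constants do not depend on $C_1\ge1$.

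*Step 1: few coordinates are nearly active.* Fix a positive $\gamma'\ge\gamma_0$. Let $\mathbf b^\circ$ and $r^\circ$ be the population solution and residual at $\gamma'$. Comparison with $\mathbf b=\mathbf 0$ gives $\|r^\circ\|_P\le B$ and $\|\mathbf b^\circ\|_1\le B^2/(2\gamma')$.

Put $\sigma_k=\langle y_k,r^\circ\rangle_P$. For $k\in A\setminus\{i\}$ we have $\sigma_k=\gamma'g^\circ_k$, where $\mathbf g^\circ$ is a subgradient at $\mathbf b^\circ$. Together with (3.2), this shows $|\sigma_k|\le\gamma'$ for every $k\ne i$. Define
$$S=\{k\in A\setminus\{i\}:|g_k^\circ|>(1+\rho)/2\}.$$
This set is non-random and contains the support of $\mathbf b^\circ$. By (2.1),
$$\sigma_k=\sum_{l\ne i}w^*_{kl}\sigma_l+w^*_{ki}\sigma_i+\langle\epsilon_k,r^\circ\rangle_P .$$
The first sum is at most $\rho\gamma'$ in absolute value. Hence
$$|w^*_{ki}\sigma_i+\langle\epsilon_k,r^\circ\rangle_P|\ge(1-\rho)\gamma'/2\quad\text{for }k\in S.$$
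On the other hand $\sum_k(w_{ki}^*\sigma_i)^2\le\rho\rho_cB^4$, and by (7.1),
$$\sum_k\langle\epsilon_k,r^\circ\rangle_P^2=\sup_{\|\mathbf a\|=1}\Big\langle\sum_ka_k\epsilon_k,r^\circ\Big\rangle_P^2\le K^2B^2 .$$
Summing squares over $S$, and using $|S|\le n$, we obtain
$$|S|\le Cs_{\gamma'}.\tag{7.7}$$

*Step 2: the event.* Let $\gamma'$ range over the multiples of $T^{-2}$ in $(0,2B^2+1]$ that satisfy (3.3). For each, define
$$U=\mathrm{span}(y_k:k\in S),\qquad\mu=(|S|/T+\lambda)^{1/2},\qquad m=\lceil|S|+1/\lambda\rceil .$$
Then $\mu^2/m\le1/T+\lambda^2\le2\lambda^2$, and $\mu\to0$ uniformly. Also $1/\lambda=\lambda T/L=o\{T/(\ell_TL)\}$. So by (3.3) and (7.7), $|S|+m\le c_1T/(\ell_TL)$ if $C_1$ is large.

Let $P_U$ be the $\langle\cdot,\cdot\rangle_P$-orthogonal projection on $U$, and put $y_k^\perp=y_k-P_Uy_k$. By (7.1), $\|y_k^\perp\|_*$ and $\|r^\circ\|_*$ are at most $KB$. We work on the event where:

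- Lemma 1(c) holds, $\max_k\|y_k\|_T^2\le2B^2$, and $|D(x,y_i)|\le C\lambda\|x\|_*$;
- at every grid point, $|D(x,r^\circ)|\le C\lambda\|x\|_*$;
- at every grid point, for $f\in\{x,r^\circ\}$, all $u\in U$ and all $k$,
$$|D(f,u)|\le C\mu\|f\|_*\|u\|_P,\qquad|D(f,y_k^\perp)|\le C\lambda\|f\|_*.\tag{7.8}$$

This takes $O(p^3)$ applications of Lemma 1, so the event has probability at least $1-p^{-6}$. The rest of the proof is deterministic.

If $\gamma>2B^2$, then $\widehat{\mathbf b}=\mathbf 0$ and $r_\gamma=y_i$. The conclusions follow from the first item and (7.2). Otherwise, let $\gamma'$ be the smallest multiple of $T^{-2}$ with $\gamma'\ge\gamma$. It satisfies (3.3), and $s_{\gamma'}\le s_\gamma$. Put
$$\boldsymbol\Delta=\widehat{\mathbf b}-\mathbf b^\circ,\qquad h=\sum_k\Delta_ky_k=r^\circ-r_\gamma,\qquad d=\sum_{k\notin S}|\Delta_k| .$$

*Step 3: comparing the two norms of $h$.* We claim that
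$$\|h\|_P^2\le4\|h\|_T^2+8B^2d^2/m.\tag{7.9}$$
If $d=0$, this is Lemma 1(c). Otherwise, let $Z_1,\dots,Z_m$ be auxiliary independent draws, equal to $d\,\mathrm{sign}(\Delta_k)y_k$ with probability $|\Delta_k|/d$ for $k\notin S$. Put $h'=\sum_{k\in S}\Delta_ky_k+m^{-1}\sum_lZ_l$.

The series $h'$ has mean $h$ over the draws and involves at most $|S|+m$ of the $y_k$. With $E'$ denoting expectation over the draws,
$$\|h\|_P^2\le E'\|h'\|_P^2\le4E'\|h'\|_T^2\le4\big(\|h\|_T^2+2B^2d^2/m\big).$$
This is (7.9).

Now $h=P_Uh+\sum_{k\notin S}\Delta_ky_k^\perp$. By (7.8), (7.9) and $\mu^2/m\le2\lambda^2$, for $f\in\{x,r^\circ\}$,
$$|D(f,h)|\le C\|f\|_*(\mu\|h\|_P+\lambda d)\le C\|f\|_*(\mu\|h\|_T+\lambda d).\tag{7.10}$$

*Step 4: the optimality conditions.* We have $\langle h,r_\gamma\rangle_T=\gamma\widehat{\mathbf g}^{\mathrm T}\boldsymbol\Delta$ and $\langle h,r^\circ\rangle_P=\gamma'\mathbf g^{\circ\mathrm T}\boldsymbol\Delta$. Since $h=r^\circ-r_\gamma$,
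$$\|h\|_T^2+\gamma(\widehat{\mathbf g}-\mathbf g^\circ)^{\mathrm T}\boldsymbol\Delta=D(r^\circ,h)+(\gamma'-\gamma)\mathbf g^{\circ\mathrm T}\boldsymbol\Delta .$$
Each $(\widehat g_k-g_k^\circ)\Delta_k$ is non-negative, by monotonicity of subgradients. For $k\notin S$ it is at least $(1-\rho)|\Delta_k|/2$, because $b_k^\circ=0$ and $|g_k^\circ|\le(1+\rho)/2$.

Comparison with $\mathbf b=\mathbf 0$ gives $\|\widehat{\mathbf b}\|_1\le B^2/\gamma$. So the last term on the right is at most $2B^2T^{-2}/\gamma\le C\mu^2$. By (7.10),
$$\|h\|_T^2+\tfrac12(1-\rho)\gamma d\le C(\mu\|h\|_T+\lambda d+\mu^2).$$
As $\gamma\ge C_1\lambda$, for large $C_1$ the term $C\lambda d$ is at most half of the second term on the left. It follows that
$$\|h\|_T\le C\mu,\qquad\lambda d\le C\mu^2 .$$
Using (7.10) with $f=x$, and then (7.7),
$$|D(x,r_\gamma)|\le|D(x,r^\circ)|+|D(x,h)|\le C\|x\|_*(\lambda+\mu^2)\le C\|x\|_*(\lambda+s_\gamma/T).$$

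Finally, $d^2/m\le C\mu^4/(\lambda^2m)\le C\mu^2$. So (7.9) gives $\|r_\gamma\|_P\le B+C\mu$. The series $r^\circ$ involves at most $|S|+1$ of the $y_k$, so Lemma 1(c) and (7.2) give $\|r_\gamma\|_T\ge\frac12(1+\rho\rho_c)^{-1/2}-C\mu$. Since $\mu\to0$, the proof is complete. □

The next lemma is the conditioning argument of Meinshausen and Bühlmann (2006), made uniform in the penalty.

**Lemma 2.** *In the setting of Theorem 1, let $q=2$ and let $z'\in\mathcal L$ be independent of $(y_k)_{k\in A}$. With probability at least $1-p^{-6}$,*
$$\sup_{\gamma>0}|\langle z',r_\gamma\rangle_T|\le C\lambda\|z'\|_*.$$

*Proof of Lemma 2.* Let $\mathbf b,\mathbf b'$ minimize (3.1) at $\gamma<\gamma'$. Adding the two optimality inequalities gives $\|\mathbf b'\|_1\le\|\mathbf b\|_1$. The KKT conditions at $\gamma$ then give $\langle r_\gamma,r_{\gamma'}-r_\gamma\rangle_T\ge\gamma(\|\mathbf b\|_1-\|\mathbf b'\|_1)\ge0$. Hence
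$$\|r_{\gamma'}-r_\gamma\|_T^2\le\|r_{\gamma'}\|_T^2-\|r_\gamma\|_T^2 .$$
The values $\|r_\gamma\|_T^2$ lie in $[0,\|y_i\|_T^2]$. Cut this interval into $T$ equal parts, and pick one residual for each part that is visited. Every $r_\gamma$ is within $T^{-1/2}\|y_i\|_T$ of a chosen residual.

Condition on $(y_k)_{k\in A}$. For each chosen $r$, $\langle z',r\rangle_T$ has the law of a linear form in $\boldsymbol\eta$ whose coefficients have norm at most $T^{-1/2}\|z'\|_*\|y_i\|_T$. The sub-Gaussian tail bound and a union bound show that all these forms are at most $C\lambda\|z'\|_*\|y_i\|_T$ in absolute value, with probability at least $1-p^{-9}$.

The approximation error is at most $T^{-1/2}\|y_i\|_T\|z'\|_T$. By Lemma 1(a), $\|y_i\|_T\le2B$ and $\|z'\|_T\le2\|z'\|_*$ with probability at least $1-2p^{-10}$. The result follows. □

**Proof of Theorem 2.** Take $C_0\ge C_1\geq 1$ and $\gamma\ge C_0\gamma_T^*(n,\kappa)$. We first check (3.3) with $\gamma_0=0$. If $q=2$, then $s_\gamma\le\gamma^{-2}\le T/(C_0^2L)$. If $q\le1$, then $\kappa=1$, so either $n\le T^{2/3}$ or $\gamma\ge T^{-1/3}$. In both cases $s_\gamma\le T^{2/3}=o\{T/(\ell_TL)\}$.

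Next, either $\gamma\ge C_0\kappa n/T$ or $\gamma^3\ge C_0^3\kappa/T$. Therefore
$$\lambda+\kappa s_\gamma/T\le2\gamma/C_0.\tag{7.11}$$

For each $i$, let $A$ be its block. For $j\in A$, apply Theorem 1 with $x=y_j$. For $j\notin A$, write $y_j=z+z'$ as in (v), and apply Theorem 1 to $z$ and Lemma 2 to $z'$ (if $z'\neq0$). Apply Lemma 1(a) to each pair $(y_i,y_j)$. All these events hold together with probability at least $1-p^{-3}$.

(a) Let $j\notin A$. Both $y_j$ and $z'$ are $\langle\cdot,\cdot\rangle_P$-orthogonal to every $y_k$ with $k\in A$. Hence so is $z$, and $\langle z,r_\gamma\rangle_T=D(z,r_\gamma)$. Since $\|z\|_*\le\kappa B$ and $\|z'\|_*\le2B$, (7.11) gives
$$|\langle y_j,r_\gamma\rangle_T|\le C_2\kappa B(\lambda+s_\gamma/T)+C\lambda\le C\gamma/C_0<\gamma$$
for large $C_0$. Now apply (W).

(b) By (W), row $i$ of $\widetilde{\mathbf W}_\gamma$ minimizes (3.1). Write its residual as $r_\gamma=\sum_kv_ky_k$, so that $v_i=1$ and $v_k=-\widetilde w_{ik}$ for $k\ne i$. Put $\boldsymbol\sigma=\boldsymbol\Sigma\mathbf v$, that is, $\sigma_k=\langle y_k,r_\gamma\rangle_P$.

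For $k\notin A$, $\sigma_k=0$. For $k\in A\setminus\{i\}$, the KKT conditions and Theorem 1 give $|\sigma_k|\le C\bar\gamma$. Also $\langle y_i,r_\gamma\rangle_T=\|r_\gamma\|_T^2+\gamma\|\widehat{\mathbf b}\|_1\ge C_2^{-2}$, so $\sigma_i\ge C_2^{-2}-C\bar\gamma$.

The hypothesis of (b) forces $\bar\gamma<1/C_0$. Hence $\sigma_i\ge C_2^{-2}/2$ for large $C_0$. From $\mathbf v=\boldsymbol\Omega\boldsymbol\sigma$,
$$|\widetilde w_{ij}+\Omega_{ij}\sigma_i|\le C\bar\gamma\|\boldsymbol\Omega_j\|_1\le(C/C_0)|\Omega_{ij}|<|\Omega_{ij}|\sigma_i$$
for large $C_0$. This proves (b).

(c) If row $i$ were zero, then $|\langle y_j,y_i\rangle_T|\le\gamma$ for all $j\ne i$. This would give $|\Sigma_{ij}|\le\gamma+C\lambda<2\gamma$ for all $j\neq i$. □

**Proof of Theorem 4.** Here constants may depend on $\delta,\rho,a$. Put $\theta=\min\{\kappa n/T,(\kappa/T)^{1/3}\}$, and let $C_*\ge2$ be a constant fixed at the end. For each $T$ we use one of two models. It suffices to treat each case along the subsequence where it occurs.

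*Case 1: $\theta\le C_*\lambda$.* Let the noise be i.i.d. $N(\mathbf 0,\mathbf I_N)$, and let $w^*_{12}=\rho$ be the only non-zero weight. The blocks are $\{1,2\}$ and singletons. They are independent, so (v) holds for any $\kappa$.

Zero-block consistency makes row $N$ zero, which requires $\max_{2\le j<N}|\langle y_j,y_N\rangle_T|\le\gamma$. Given $y_N$, these inner products are i.i.d. $N(0,\|y_N\|_T^2/T)$, and $\|y_N\|_T\to1$ in probability. So with probability tending to one, the maximum exceeds
$$(T^{-1}\log N)^{1/2}\ge\sqrt\delta\,\lambda\ge\sqrt\delta\,\gamma^*_T/(1+C_*).$$
Any $c_0\le\sqrt\delta/(1+C_*)$ works in this case.

*Case 2: $\theta>C_*\lambda$.* Let $m=\min\{n-1,\lfloor(T/\kappa)^{2/3}\rfloor\}$. Then
$$\lambda\le\theta/2\le\kappa m/T\le m^{-1/2}.\tag{7.12}$$
In particular $(TL)^{1/2}\le m\le T/L$. With $\nu=(m/T)^{1/2}$, we thus have $\nu\to0$, $\lambda\le\nu^2$ and $T^{-1/2}=o(\nu^2)$.

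*Step 1: the model.* Label the units $0,\dots,N-1$. One block is $A=\{0,\dots,m\}$, and the others are singletons. Let $\mathbf s\in\mathbb R^m$ have entries $s_k=(-1)^k$. The only non-zero weights are $w^*_{0k}=\rho s_k/m$ for $1\le k\le m$. With standard normal innovations, set
$$\begin{aligned}\epsilon_{t0}&=\eta_{t0}+a\eta_{t-1,0},\\ \epsilon_{tk}&=\eta_{tk}+a\eta_{t-1,k}+am^{-1/2}s_k\,\eta_{t-1,0}\qquad(1\le k\le m),\\ \epsilon_{t,m+1}&=\eta_{t,m+1}+\kappa a\,\eta_{t-2,0},\end{aligned}$$
and $\epsilon_{tk}=\eta_{tk}$ otherwise. Then $\|\boldsymbol\Phi_1\|\le2a$ and $\|\boldsymbol\Phi_2\|\le a$, and (i)–(iv) hold.

For (v), only the blocks $A$ and $\{m+1\}$ are dependent. For the block $A$, the last line of the display is the required decomposition of $y_{m+1}$.

For the block $\{m+1\}$, note that $y_{m+1}$ is white noise of variance $1+\kappa^2a^2$. Put $\zeta_t=\kappa a\,y_{t+2,m+1}/(1+\kappa^2a^2)$. This is white noise with standard deviation at most $\kappa$, and $\eta_0-\zeta$ is uncorrelated with $y_{m+1}$ at all lags. For $j\in A$, $y_j$ is the sum of a filter $F\eta_0$, of gain at most $\|y_j\|_*$, and filters of $\eta_1,\dots,\eta_m$. So $\|F\zeta\|_*\le\kappa\|y_j\|_*$, and $y_j-F\zeta$ is independent of $y_{m+1}$ by joint normality. Thus (v) holds.

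*Step 2: the regression of unit 0 on its block.* Put $\mathbf x_t=(y_{t1},\dots,y_{tm})^{\mathrm T}$, $\bar x_t=m^{-1/2}\mathbf s^{\mathrm T}\mathbf x_t$ and $\alpha=a^2/(1+2a^2)$. Then
$$\mathbf V=\mathrm{var}(\mathbf x_t)=(1+a^2)\mathbf I_m+a^2\mathbf s\mathbf s^{\mathrm T}/m,\qquad\mathbf V\mathbf s=(1+2a^2)\mathbf s .$$
The population least squares coefficient and error are
$$\boldsymbol\beta=(\alpha m^{-1/2}+\rho/m)\mathbf s,\qquad e_t=y_{t0}-\boldsymbol\beta^{\mathrm T}\mathbf x_t=\epsilon_{t0}-\alpha\bar x_t .$$
Let $z_t=\eta_{t-2,0}$. Directly from the definitions,
$$E(z_t\mathbf x_t)=\mathbf 0,\qquad E(z_te_t)=E(z_te_{t+1})=0,\qquad E(z_te_{t-1})=a(1-\alpha).\tag{7.13}$$

Define $\widehat{\mathbf V}=T^{-1}\sum_t\mathbf x_t\mathbf x_t^{\mathrm T}$, $\mathbf f=T^{-1}\sum_t\mathbf x_te_t$ and $\mathbf h=T^{-1}\sum_t\mathbf x_tz_t$. The eigenvalues of $\mathbf V$ lie in $[1,3]$. By Lemma 1(b) and (7.6), with probability tending to one,
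$$\|\mathbf f\|,\ \|\mathbf h\|,\ \|\widehat{\mathbf V}-\mathbf V\|,\ \|\widehat{\mathbf V}^{-1}-\mathbf V^{-1}\|\le C\nu,\qquad\|\widehat{\mathbf V}^{-1}\|\le2.\tag{7.14}$$
The KKT conditions for (3.1) with $i=0$ read $\widehat{\mathbf V}(\widehat{\mathbf b}-\boldsymbol\beta)=\mathbf f-\gamma\widehat{\mathbf g}$. Hence
$$\langle z,r_\gamma\rangle_T=\langle z,e\rangle_T-\mathbf h^{\mathrm T}\widehat{\mathbf V}^{-1}\mathbf f+\gamma\,\mathbf h^{\mathrm T}\widehat{\mathbf V}^{-1}\widehat{\mathbf g}.\tag{7.15}$$
The process $(z_t,e_t,\bar x_t)$ is a Gaussian moving average whose law does not depend on $T$. So the first term is $O_P(T^{-1/2})=o_P(\nu^2)$.

*Step 3: the second term of (7.15).* By (7.14), replacing $\widehat{\mathbf V}$ by $\mathbf V$ costs $O_P(\nu^3)$. Complete $m^{-1/2}\mathbf s$ to an orthonormal basis of $\mathbb R^m$, and let $\bar x_t,x_t^{(2)},\dots,x_t^{(m)}$ be the coordinates of $\mathbf x_t$ in it. The series $x^{(k)}$ are independent MA(1) processes with coefficient $a$, and they are independent of $(z,e)$. We have
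$$\mathbf h^{\mathrm T}\mathbf V^{-1}\mathbf f=\frac{\langle\bar x,z\rangle_T\langle\bar x,e\rangle_T}{1+2a^2}+\frac1{1+a^2}\sum_{k=2}^m\langle x^{(k)},z\rangle_T\langle x^{(k)},e\rangle_T .$$
The first fraction is $O_P(1/T)$. Given $(z,e)$, the summands are i.i.d. products of two centered normal variables, with variance at most $C\|z\|_T^2\|e\|_T^2/T^2$. Their conditional mean is
$$\frac1{T^2}\Big\{(1+a^2)\sum_{t=1}^Tz_te_t+a\sum_{t=2}^T(z_te_{t-1}+z_{t-1}e_t)\Big\}=\frac{a^2(1-\alpha)+o_P(1)}T,$$
by (7.13). The sum deviates from its conditional mean by $O_P(\sqrt m/T)=o_P(\nu^2)$. Since $a^2(1-\alpha)/(1+a^2)=\alpha$,
$$\mathbf h^{\mathrm T}\widehat{\mathbf V}^{-1}\mathbf f=\{\alpha+o_P(1)\}\nu^2.\tag{7.16}$$

*Step 4: the third term of (7.15).* Work on (7.14), and let $0<\gamma\le c_2m^{-1/2}$, where $c_2\le\alpha/2$ is to be chosen. Put $\mathbf b^\circ=\boldsymbol\beta-\gamma\mathbf V^{-1}\mathbf s$. Then $s_kb^\circ_k\ge\alpha/(2\sqrt m)$ for all $k$, so $\mathbf s$ is the subgradient at $\mathbf b^\circ$. Also
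$$\widehat{\mathbf V}(\widehat{\mathbf b}-\mathbf b^\circ)=\mathbf f+\gamma(\widehat{\mathbf V}-\mathbf V)\mathbf V^{-1}\mathbf s-\gamma(\widehat{\mathbf g}-\mathbf s).$$
Take the inner product with $\widehat{\mathbf b}-\mathbf b^\circ$, and use $(\widehat{\mathbf g}-\mathbf s)^{\mathrm T}(\widehat{\mathbf b}-\mathbf b^\circ)\ge0$. This gives $\|\widehat{\mathbf b}-\mathbf b^\circ\|\le C\nu$.

If $\widehat g_k\ne s_k$, then $s_k\widehat b_k\le0$, and so $|\widehat g_k-s_k|\le2\le4\alpha^{-1}\sqrt m\,|\widehat b_k-b_k^\circ|$. Hence $\|\widehat{\mathbf g}-\mathbf s\|\le C\sqrt m\,\nu$. Now write
$$\widehat{\mathbf V}^{-1}\widehat{\mathbf g}=\mathbf V^{-1}\mathbf s+(\widehat{\mathbf V}^{-1}-\mathbf V^{-1})\mathbf s+\widehat{\mathbf V}^{-1}(\widehat{\mathbf g}-\mathbf s).$$
It follows that
$$\gamma|\mathbf h^{\mathrm T}\widehat{\mathbf V}^{-1}\widehat{\mathbf g}|\le\gamma\sqrt m\,\big(|\langle\bar x,z\rangle_T|+C\nu^2\big)\le|\langle\bar x,z\rangle_T|+Cc_2\nu^2,$$
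where $C$ does not depend on $c_2$ or $\gamma$. Moreover $\langle\bar x,z\rangle_T=O_P(T^{-1/2})=o_P(\nu^2)$.

Fix $c_2$ with $Cc_2\le\alpha/4$. By (7.15) and (7.16), with probability tending to one,
$$|\langle z,r_\gamma\rangle_T|\ge\frac{\alpha m}{2T}\quad\text{for all }0<\gamma\le c_2m^{-1/2}.$$

*Step 5: conclusion.* We have $y_{m+1}=\kappa az+\eta_{m+1}$, and $\eta_{m+1}$ is independent of the block $A$. By Lemma 2 and (7.12), with probability tending to one, for all these $\gamma$,
$$|\langle y_{m+1},r_\gamma\rangle_T|\ge\frac{a\alpha\theta}4-C\lambda\ge\frac{a\alpha\theta}8,$$
where we now fix $C_*\ge8C/(a\alpha)$.

If $\gamma\le c_0\gamma_T^*$, then $\gamma\le2c_0\theta\le4c_0m^{-1/2}$. For small $c_0$, this implies both $\gamma\le c_2m^{-1/2}$ and $\gamma<a\alpha\theta/8$. By (W), row 0 of every solution of (2.2) then has a non-zero entry outside $A$. □

**Proof of Theorem 5.** Fix $i\in I_g$, and put $A=A_g$. Suppose $u\in\mathrm{span}(y_k:k\in A)$ satisfies $|\langle y_k,u\rangle_P|\le M$ for all $k\in A\setminus\{i\}$. Let $M'=\max_{j\notin A}|\langle y_j,u\rangle_P|$.

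Each $j\notin A$ lies in another group, so $w^*_{ji}=0$. Equation (2.1) therefore gives $M'\le\rho\max(M,M')+\tau\|u\|_P$. Hence
$$M'\le\rho M+\tau\|u\|_P/(1-\rho).\tag{7.17}$$
Taking $u=r_\gamma^\circ$ and $M=\gamma$ shows that (3.2) holds with $\gamma_0=B\tau/(1-\rho)^2$. For large $C_0'$, (3.3) holds as in the proof of Theorem 2, and so does (7.11) with $\kappa=1$ and $C_0'$ in place of $C_0$.

Apply Theorem 1 with $x=y_k$ for all pairs $(i,k)$, and put $\varepsilon=(1-\rho)/4$. For large $C_0'$, with probability at least $1-p^{-3}$, we have $|D(y_k,r_\gamma)|\le\varepsilon\gamma$ and $\tau\|r_\gamma\|_P/(1-\rho)\le\varepsilon\gamma$ for all these pairs and all $\gamma$ in the stated range.

By the KKT conditions, (7.17) applies to $u=r_\gamma$ with $M=(1+\varepsilon)\gamma$. So for $j\notin A$,
$$|\langle y_j,r_\gamma\rangle_T|\le\varepsilon\gamma+\rho(1+\varepsilon)\gamma+\varepsilon\gamma<\gamma .$$
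The result follows from (W). □
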